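# Detecting Stubborn Agents in Influence Networks: A Short Proof of Exact Recovery

Claude

*Autonomous unpublished manuscript*

***Abstract*—Raineri, Ravazzi, Como, and Fagnani proved that the stubborn agents of a French-DeGroot network can be identified from noisy equilibrium opinions by a minimum-cardinality column selection problem, which also estimates their influence. Their theorem assumes linearly independent stubborn opinion profiles, at least two stubborn influencers for each regular agent, small noise, and a tolerance in a prescribed interval.**

**We give a short elementary proof of this theorem, with the same hypotheses and the same error bound. A counting argument shows that any wrong candidate set, no larger than the true one, omits a stubborn agent whose opinions it cannot reproduce with nonnegative weights. The proof also covers a wider interval of tolerances.**

***Index Terms*—Network analysis and control; Identification; Social networks; Nonnegative matrices.**

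## I. Introduction

Agents who never revise their opinions, such as leaders or automated accounts, can determine the outcome of a discussion. In the French-DeGroot model, the equilibrium opinion of every other agent is a convex combination of theirs [2]. Raineri, Ravazzi, Como, and Fagnani [1] used this fact to detect stubborn agents without knowing the network. They look for a smallest set of agents whose observed opinions reproduce all the others, up to a tolerance, with weights in $[0,1]$. Their main theorem gives conditions on the model, the noise, and the tolerance under which this set is the true one and the weights are close to the true influences.

The proof in [1] passes through three lemmas and three propositions. It determines the size of the selected set, bounds the least singular value of the selected columns, and compares the estimated weights with those of an exact representation. A case analysis then shows that, for a wrong set, some exact weight lies far from $[0,1]$. We know of no other proof, although we have not been able to consult the full text of the related dissertation [3].

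The same algebraic structure is called separability in nonnegative matrix factorization [4], where robust recovery is known for linear programming [5] and combinatorial [6] formulations. The closest result there is that of Fu, Ma, Chan, and Bioucas-Dias [7], who also minimize the number of selected columns. Their weights must sum to one, and their tolerance is imposed column by column. These results concern different optimization problems from that of [1], where the sum of the weights is free.

Our contribution is a direct proof of [1, Theorem 1] that examines a single column of the residual. It needs no separate estimate of the rank, no conditioning bound for the selected columns, and no auxiliary exact representation. The new ingredient is Lemma 1, which may be viewed as a quantitative form of the classical fact that a nonnegative matrix with a nonnegative inverse is a scaled permutation matrix [8]. Passing from the data to the mixing coefficients through the least singular value is standard, and appears in [1] and [7]. The feasibility check and the final error estimate follow [1] and are proved again here. No result of [1] is invoked.

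## II. Stubborn nodes detection and influence estimation

We write $\|\cdot\|_2$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\sigma_k(\cdot)$ for the $k$-th largest singular value, and $\boldsymbol e_s$ for a standard basis vector. The submatrix of $\boldsymbol M$ with columns in $\mathcal B$ is $\boldsymbol M_{\mathcal B}$, and $\boldsymbol M_{\mathcal{AB}}$ is its restriction to the rows in $\mathcal A$. We use Weyl's inequality [9, Theorem 3.3.16]: matrices of equal size satisfy $\sigma_k(\boldsymbol M+\boldsymbol N)\le\sigma_k(\boldsymbol M)+\|\boldsymbol N\|_2$.

### A. Opinion dynamics model

A finite set $\mathcal V$ of agents is split into nonempty sets $\mathcal S^*$ of stubborn agents and $\mathcal R^*$ of regular agents. Let $k^*=|\mathcal S^*|$. Given a row-stochastic matrix $\boldsymbol P$, stubborn opinions stay constant, while

$$x_i(t+1)=\sum_{j\in\mathcal V}P_{ij}x_j(t),\qquad i\in\mathcal R^*. \tag{1}$$

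Suppose that every regular agent has a path to $\mathcal S^*$ in the graph of $\boldsymbol P$. Then the opinions converge [2], and their limits, written as row vectors, satisfy

$$\boldsymbol x_{\mathcal R^*}=\boldsymbol x_{\mathcal S^*}\boldsymbol\Gamma^*,\qquad \boldsymbol\Gamma^*=\boldsymbol P_{\mathcal R^*\mathcal S^*}^\top(\boldsymbol I-\boldsymbol P_{\mathcal R^*\mathcal R^*}^\top)^{-1}. \tag{2}$$

The *influence matrix* $\boldsymbol\Gamma^*$ is nonnegative and its columns sum to one. This is the only property of it that we take from the dynamics.

### B. Detection and estimation problem

Let the rows of $\boldsymbol X\in\mathbb R^{\mathcal T\times\mathcal V}$ be the equilibrium opinions on a finite set $\mathcal T$ of topics. Define the column-stochastic matrix $\boldsymbol W\in\mathbb R_+^{\mathcal S^*\times\mathcal V}$ by $\boldsymbol W_{\mathcal S^*}=\boldsymbol I$ and $\boldsymbol W_{\mathcal R^*}=\boldsymbol\Gamma^*$. The observations $\boldsymbol Y$ are given by

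$$\boldsymbol Y=\boldsymbol X+\boldsymbol\Xi,\qquad \boldsymbol X=\boldsymbol X_{\mathcal S^*}\boldsymbol W, \tag{3}$$

where $\boldsymbol\Xi$ is a noise matrix. The following assumptions and problem are those of [1].

*Assumption 1:* The columns of $\boldsymbol X_{\mathcal S^*}$ are linearly independent.

*Assumption 2:* For some $\delta>0$, each column of $\boldsymbol\Gamma^*$ has at least two entries greater than or equal to $\delta$.

Since the columns of $\boldsymbol\Gamma^*$ sum to one, $\delta\le1/2$.

*Problem 1:* Given $\varepsilon\ge0$, minimize $|\mathcal S|$ over the sets $\mathcal S\subseteq\mathcal V$ for which, with $\mathcal R=\mathcal V\setminus\mathcal S$,

$$\|\boldsymbol Y_{\mathcal R}-\boldsymbol Y_{\mathcal S}\boldsymbol\Gamma\|_2\le\varepsilon\quad\text{for some }\boldsymbol\Gamma\in[0,1]^{\mathcal S\times\mathcal R}. \tag{4}$$

An *optimal solution* $(\widehat{\mathcal S}_\varepsilon,\widehat{\boldsymbol\Gamma}_\varepsilon)$ consists of any minimizing set and any matrix of least spectral norm among those satisfying Eq. (4) for that set.

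## III. Theoretical analysis

We begin with a property of $\boldsymbol W$ alone. A wrong candidate set omits a stubborn agent that is badly approximated both by large and by small nonnegative weights.

*Lemma 1:* Let Assumption 2 hold, and let $\mathcal S\subseteq\mathcal V$ satisfy $|\mathcal S|\le k^*$ and $\mathcal S\ne\mathcal S^*$. Then there is $s$ in $\mathcal S^*\setminus\mathcal S$ such that, for every $\boldsymbol g$ in $\mathbb R_+^{\mathcal S}$, the error $r=\|\boldsymbol W_{\mathcal S}\boldsymbol g-\boldsymbol e_s\|_2$ satisfies

$$r\ge1-\|\boldsymbol g\|_2,\qquad r\ge\delta\|\boldsymbol g\|_2. \tag{5}$$

*Proof:* See Appendix A. ∎

To state the theorem, set

$$\eta=\|\boldsymbol\Xi\|_2,\qquad \sigma=\sigma_{k^*}(\boldsymbol X_{\mathcal S^*}),\qquad \Delta=\frac{\|\boldsymbol X_{\mathcal R^*}\|_2}{\sigma},\qquad \gamma=\frac{\delta}{(4-\delta)(1+\Delta)-3\delta\Delta}.$$

Assumption 1 ensures that $\sigma>0$. The first assertion below is [1, Theorem 1].

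*Theorem 1:* Let Assumptions 1 and 2 hold. Suppose that

$$\eta\le\frac{\gamma\,\sigma_{k^*}(\boldsymbol X)}{2(1+\Delta)}, \tag{6}$$

$$\eta(1+\Delta)\le\varepsilon\le\gamma\,\sigma_{k^*}(\boldsymbol X)-\eta(1+\Delta). \tag{7}$$

Then every optimal solution of Problem 1 satisfies

$$\widehat{\mathcal S}_\varepsilon=\mathcal S^*,\qquad \|\widehat{\boldsymbol\Gamma}_\varepsilon-\boldsymbol\Gamma^*\|_2\le\frac{\varepsilon+\eta(1+\Delta)}{\sigma}. \tag{8}$$

The conclusion remains true if Eqs. (6) and (7) are replaced by the weaker condition

$$\eta(1+\Delta)\le\varepsilon<\frac{\delta\sigma}{2}-\eta. \tag{9}$$

*Proof:* See Appendix B. ∎

Eq. (6) says only that the interval in Eq. (7) is nonempty. The case $\eta=\varepsilon=0$ gives exact recovery of both $\mathcal S^*$ and $\boldsymbol\Gamma^*$, so the noise-free problem needs no separate treatment.

*Remark 1 (Choice among optimal sets):* The proof of [1, Proposition 4(ii)] uses $\|\widehat{\boldsymbol\Gamma}_\varepsilon\|_2\le\|\boldsymbol\Gamma^*\|_2$ before $\widehat{\mathcal S}_\varepsilon=\mathcal S^*$ is known. This is justified when the norm is minimized jointly over all optimal sets. We use minimality of the norm only after identifying the set, so our proof applies whether the minimization is joint or is carried out for each set separately.

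## IV. Examples

Two explicit networks show the limits of Theorem 1 and Lemma 1. In both, regular agents listen directly to stubborn ones, and $0<\delta\le1/2$.

### A. The size of the tolerance

Let $\mathcal S^*=\{1,2\}$, $\mathcal R^*=\{3\}$, $\boldsymbol\Gamma^*=(1-\delta,\delta)^\top$, $\boldsymbol X_{\mathcal S^*}=\sigma\boldsymbol I$, and $\boldsymbol\Xi=0$. The columns of agents 1 and 3 are at distance $\sqrt2\,\delta\sigma$. Hence $\{2,3\}$ is feasible when $\varepsilon\ge\sqrt2\,\delta\sigma$, and $\mathcal S^*$ is then not the unique optimal set. The constant $1/2$ in Eq. (9) therefore cannot be raised above $\sqrt2$.

### B. The choice of the omitted agent

Let $\mathcal S^*=\{1,\dots,k^*\}$, and let the columns of $\boldsymbol\Gamma^*$ be $(1-\delta)\boldsymbol e_1+\delta\boldsymbol e_j$ for $j=2,\dots,k^*$. Take $\mathcal S=\mathcal R^*$ and all entries of $\boldsymbol g$ equal to $1/((1-\delta)(k^*-1))$. Then

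$$\|\boldsymbol W_{\mathcal S}\boldsymbol g-\boldsymbol e_1\|_2=\frac{\delta}{(1-\delta)\sqrt{k^*-1}},$$

which vanishes as $k^*$ grows. So Eq. (5) can fail for some omitted stubborn agents, and the agent in Lemma 1 has to be chosen.

## V. Concluding remarks

The recovery theorem of [1] follows from one counting argument and two inequalities for nonnegative vectors. Like the original, our result concerns exact solutions of Problem 1, and makes no claim about the output of a particular algorithm. We have not determined the best constant in Eq. (9), which lies between $1/2$ and $\sqrt2$.

## Appendix

### A. Proof of Lemma 1

The hypotheses imply that $\mathcal S^*\setminus\mathcal S$ is nonempty. The matrix $\boldsymbol W_{\mathcal S}$ has $k^*$ nonnegative rows, and its entries sum to $|\mathcal S|\le k^*$. Each row indexed by $\mathcal S^*\cap\mathcal S$ contains a $1$, so the other rows cannot all have sum greater than one. Choose $s$ in $\mathcal S^*\setminus\mathcal S$ with $\sum_{j\in\mathcal S}W_{sj}\le1$. Coordinate $s$ of the error gives

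$$r\ge1-\sum_{j\in\mathcal S}W_{sj}g_j\ge1-\|\boldsymbol g\|_2.$$

Next, for each $j$ in $\mathcal S$ there is $i\ne s$ with $W_{ij}\ge\delta$: take $i=j$ if $j$ is stubborn, and use Assumption 2 if $j$ is regular. Since all cross terms are nonnegative, the remaining coordinates give

$$r^2\ge\sum_{i\ne s}\Big(\sum_{j\in\mathcal S}W_{ij}g_j\Big)^2\ge\sum_{j\in\mathcal S}g_j^2\sum_{i\ne s}W_{ij}^2\ge\delta^2\|\boldsymbol g\|_2^2.\qquad∎$$

### B. Proof of Theorem 1

Weyl's inequality gives $\sigma_{k^*}(\boldsymbol X)\le\sigma+\|\boldsymbol X_{\mathcal R^*}\|_2=(1+\Delta)\sigma$. The denominator of $\gamma$ equals $4(1-\delta)(1+\Delta)+3\delta$, which exceeds $2(1+\Delta)$ because $0<\delta\le1/2$. Thus $\gamma\sigma_{k^*}(\boldsymbol X)<\delta\sigma/2$, and Eq. (7) implies Eq. (9). From now on we assume only Eq. (9).

By Eq. (3), for every partition $\mathcal V=\mathcal S\cup\mathcal R$ and every $\boldsymbol\Gamma$,

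$$\boldsymbol Y_{\mathcal S}\boldsymbol\Gamma-\boldsymbol Y_{\mathcal R}=\boldsymbol X_{\mathcal S^*}(\boldsymbol W_{\mathcal S}\boldsymbol\Gamma-\boldsymbol W_{\mathcal R})+(\boldsymbol\Xi_{\mathcal S}\boldsymbol\Gamma-\boldsymbol\Xi_{\mathcal R}). \tag{10}$$

We also use that $\|\boldsymbol X_{\mathcal S^*}\boldsymbol M\|_2\ge\sigma\|\boldsymbol M\|_2$ for every vector or matrix $\boldsymbol M$ with $k^*$ rows.

*Feasibility.* Taking $\boldsymbol M=\boldsymbol\Gamma^*$ gives $\|\boldsymbol\Gamma^*\|_2\le\Delta$. For the pair $(\mathcal S^*,\boldsymbol\Gamma^*)$, only the noise term remains on the right of Eq. (10), and its norm is at most $\eta(1+\Delta)\le\varepsilon$. This pair is therefore feasible, and $|\widehat{\mathcal S}_\varepsilon|\le k^*$.

*Detection.* Suppose that $\widehat{\mathcal S}_\varepsilon\ne\mathcal S^*$. Apply Lemma 1 to $\widehat{\mathcal S}_\varepsilon$, and let $\boldsymbol g$ be column $s$ of $\widehat{\boldsymbol\Gamma}_\varepsilon$. Column $s$ of $\boldsymbol W$ is $\boldsymbol e_s$, and the norm of a column is at most the spectral norm of its matrix. Hence column $s$ of Eq. (10) gives

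$$\sigma r\le\varepsilon+\eta+\eta\|\boldsymbol g\|_2.$$

By Eq. (9), $2\eta\le\varepsilon+\eta<\delta\sigma/2$, so

$$r<\frac{\delta}{4}\,(2+\|\boldsymbol g\|_2).$$

Together with $r\ge\delta\|\boldsymbol g\|_2$, this yields $\|\boldsymbol g\|_2<2/3$, and then $r<2\delta/3\le1/3$. This contradicts $r\ge1-\|\boldsymbol g\|_2$. Hence $\widehat{\mathcal S}_\varepsilon=\mathcal S^*$.

*Estimation.* Both $\widehat{\boldsymbol\Gamma}_\varepsilon$ and $\boldsymbol\Gamma^*$ are feasible for $\mathcal S^*$, so minimality gives $\|\widehat{\boldsymbol\Gamma}_\varepsilon\|_2\le\|\boldsymbol\Gamma^*\|_2\le\Delta$. Eq. (10) for the pair $(\mathcal S^*,\widehat{\boldsymbol\Gamma}_\varepsilon)$ now gives

$$\sigma\|\widehat{\boldsymbol\Gamma}_\varepsilon-\boldsymbol\Gamma^*\|_2\le\varepsilon+\eta(1+\Delta).\qquad∎$$
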